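# The Worst-Case Value of Receivers in Event-Triggered State Estimation with Multiple Scalar Sensor Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n$-dimensional plant with an $L$-Lipschitz vector field and a disturbance on every state is observed by $N$ scalar linear sensors over an ideal packet-based network. We ask how many packets per unit time a deterministic scheme needs, in the worst case, to keep the estimation error within $\gamma$ times the disturbance bound, where $L\gamma<1$. If the nodes have no receivers, the answer is $n/\gamma$ up to a factor $1\pm L\gamma$, and periodic sampling attains it. If the nodes overhear each other, the answer for the best sensor directions is $1/\big(\gamma(1-(n/N)^{1/n})\big)$, up to factors $1\pm L\gamma$ and $1+o(1)$ as $N/n\to\infty$. Thus, for $N/n\to\infty$ and $L\gamma\to0$, receivers save at most a factor asymptotic to $\ln(N/n)$. Random sensor directions achieve this saving with high probability when $\ln(N/n)=o(n)$. The lower bounds allow packets of unlimited content and need no measurement noise. The matching schemes send single measurements, are input-to-state stable with respect to noise, and have a positive minimum inter-event time.

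## I. Introduction

Wireless sensor networks spend much of their energy on communication. Event-triggered estimation aims to lower this cost by sending a measurement only when it is needed. With several nodes, the designer first faces a hardware decision. Either the nodes only transmit, or they also listen to the network, so that each of them knows what the remote observer knows.

Both options have been studied. Scheres, Chong, Postoyan and Heemels [1] give every node a receiver and a copy of the remote observer, as in the common-bus architecture of [2]. For nonlinear plants with noisy sensors, they prove input-to-state stability (ISS) and a positive minimum inter-event time (MIET) for each node. They also note that the receivers can be removed under time-triggered communication. Since one theorem covers both cases, it guarantees no fewer packets with receivers than without. Petri et al. [3] later dispensed with the observer copies and obtained practical stability. Neither work determines how few packets could suffice, or what the receivers can be worth.

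Known limits address other settings. Data-rate theorems, including those that account for event timing, count bits [4], [5]. They do not bound the number of packets when a packet carries a real number, as in [1]. Particular scheduling rules are compared in [6], and particular rules with and without feedback to the sensors in [7]. For distributed counting, one-way and two-way communication are separated in [8].

In this context, we bound the worst-case packet rate of all deterministic schemes, for Lipschitz plants with a disturbance on every state and scalar linear outputs. Let $\gamma$ be the required ratio of error to disturbance, with $L\gamma<1$. Up to factors $1\pm L\gamma$, we prove the following.

- Without receivers, the least rate is $n/\gamma$ for every spanning set of sensor directions. Periodic sampling attains it (Theorem 8).
- With receivers and random sensor directions, an ISS scheme attains, with high probability, the rate $(1+o(1))/\big(\gamma(1-(n/N)^{1/n})\big)$ as $N/n\to\infty$ (Theorem 9).
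- No choice of directions, triggers, packet contents or observer improves this asymptotic rate (Theorem 10).

When $N/n\to\infty$ and $\ln(N/n)=o(n)$, the second rate is asymptotic to $n/(\gamma\ln(N/n))$.

The closest result that we know is due to Antunes and Hespanha [9]. For a discrete-time linear plant and one scheduler that sees the full state, they show under technical assumptions that event-triggering cannot improve both the $\ell_2$ gain and the rate of optimal periodic control. Theorem 8 has a similar conclusion for the peak estimation error and any number of nodes, each of which sees one coordinate and can signal through silence. Theorem 9 shows that, with receivers, this conclusion fails by an unbounded factor, and Theorem 10 identifies the factor.

## II. Preliminaries

### A. Notation

The Euclidean norm is $|\cdot|$, the closed unit ball of $\mathbb R^n$ is $\mathbb B$, and $\|v\|_\infty:=\sup_t|v(t)|$. The closure of a set $E$ is $\overline E$. The class $\mathcal{KL}$ has its usual meaning.

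### B. Two known results

The first result lets us count volumes without imposing measurability on the triggers.

**Proposition 1** (Banach, see [10, Ch. 10]). *Lebesgue measure extends to a finitely additive, translation-invariant measure $\mu$ defined on all subsets of $\mathbb R^n$.*

The second is the $\varepsilon$-net theorem of [11] for half-spaces, whose VC dimension is $n+1$.

**Proposition 2.** *Let $p\in(0,1)$ and $N\ge(16n/p)\log_2(13/p)$. With probability at least $1-2^{-n}$, a sample of $N$ independent uniform points on the unit sphere of $\mathbb R^n$ meets every spherical cap of normalized measure greater than $p$.*

## III. Problem formulation

We consider the following special case of the plant in [1]:
$$\dot x=f(x)+v,\qquad \tilde y_i=c_i^\top x+w_i,\qquad i\in\mathcal N:=\{1,\dots,N\}.\tag{1}$$
Here $x\in\mathbb R^n$, and the disturbance $v$ and the noise $w=(w_1,\dots,w_N)$ are bounded and measurable.

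**Assumption 1.** The map $f$ is globally Lipschitz with constant $L\ge0$. The $c_i$ are unit vectors that span $\mathbb R^n$.

We write $\Phi_s$ for the flow of $\dot x=f(x)$. As in [1], the network has no delays or losses. A *packet* consists of a time, a sender and an arbitrary content. A *transcript* is a finite list of packets with nondecreasing times.

**Definition 3.** A *scheme* consists of a rule for each node and an observer.

- Given a transcript and the signal $\tilde y_i$, the rule of node $i$ proposes at most one next packet, no earlier than the last one. The rule is causal: a proposal with time $t$ is unchanged if $\tilde y_i$ is altered after $t$.
- A *run* starts from the empty transcript. The earliest proposal is appended, with ties resolved by node index, and all nodes then propose again. Every run must have finitely many packets in bounded time.
- The estimate $\chi(t)$ is an arbitrary function of $t$ and of the transcript up to and including time $t$.

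The scheme is *transmit-only* if, for all $i$ and $t$, the transmission times of node $i$ in $[0,t]$ are determined by $\tilde y_i$ on $[0,t]$.

Memory and computation are unlimited, a packet may contain its sender's whole measurement history, and the observer may draw conclusions from timing and silence. All time-triggered schemes and all schemes without receivers are transmit-only. Let $e:=\chi-x$.

**Definition 4.** The *rate* of a scheme is the supremum over $x(0)$, $v$ and $w$ of
$$\limsup_{t\to\infty}\ \tfrac1t\,\#\{\text{packets in }[0,t]\}.$$
The scheme has *accuracy* $\gamma>0$ if, for some $x(0)$ and some $\bar v>0$, we have $\limsup_{t\to\infty}|e(t)|\le\gamma\bar v$ whenever $w=0$ and $\|v\|_\infty\le\bar v$. It is *ISS with gain* $\gamma$ if there are $\beta\in\mathcal{KL}$ and $\gamma_w\ge0$ such that all runs satisfy
$$|e(t)|\le\beta(|e(0)|,t)+\gamma\|v\|_\infty+\gamma_w\|w\|_\infty,\qquad t\ge0.\tag{2}$$

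Accuracy is a weak requirement. Every ISS or practical ISS estimate yields an accuracy, even if it has nonlinear gains or an offset caused by space-regularization.

Our objective is to determine

(i) $R_{\rm TX}(\gamma)$, the infimal rate of transmit-only schemes with accuracy $\gamma$;

(ii) $R_{\rm RX}(\gamma)$, the infimal rate of all schemes with accuracy $\gamma$.

The lower bounds use only accuracy. The upper bounds come from schemes that satisfy (2).

## IV. Proposed solution structure

The scheme with receivers combines three known ideas. The node with the largest residual gets the channel, as in the try-once-discard protocol [12]. Back-off timers find that node without extra packets, as in [13]. The estimate is then projected onto the received measurement, as in the greedy Kaczmarz method [14]. Its progress is governed by
$$\kappa:=\min_{|u|=1}\ \max_{i\in\mathcal N}|c_i^\top u|\in(0,1].$$

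As in [1], every node runs a copy of the observer, and all copies have the same initial state. The parameters are $\vartheta\in(0,1)$ and $0<\delta<h$.

At $t_k:=kh$, $k=0,1,\dots$, node $i$ stores $\tilde y_i(t_k)$ and computes $q_i:=c_i^\top\chi(t_k)-\tilde y_i(t_k)$. If $q_i\ne0$, it schedules the stored value for transmission at time
$$t_k+\frac{\delta}{1+\exp(p_i)},\qquad p_i:=i+N\big\lfloor\log_{1/\vartheta}|q_i|\big\rfloor.\tag{3}$$
It cancels this transmission if it hears another packet first. The integers $p_i$ are distinct, so at most one node transmits in each period. That node satisfies
$$|q_i|\ge\vartheta\max_{j\in\mathcal N}|q_j|.\tag{4}$$

The observer flows according to $\dot\chi=f(\chi)$. If node $i$ has transmitted, then at time $t_k+\delta$ all copies are reset to
$$\chi(t_k+\delta)=\Phi_\delta\big(\chi(t_k)-q_ic_i\big).\tag{5}$$
Consecutive packets in the whole network are at least $h-\delta$ apart. If $e(0)=0$, $v=0$ and $w=0$, no packet is ever sent.

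**Remark 1.** The timers in (3) are ideal: their resolution is unlimited. They only select the sender, and the observer decodes nothing from their values.

## V. Adversary model

This section describes what a disturbance can do to an arbitrary scheme. We begin with a version of the rectangle property from communication complexity [15].

**Proposition 5.** *Let two runs have the same transcript up to time $s$, and let $t>s$. Suppose that every node that transmits during $(s,t]$ in at least one of the runs measures the same signal on $[0,t]$ in both. Then the runs have the same transcript up to time $t$.*

*Proof.* Otherwise, take the longest common initial part of the two transcripts up to $t$. Among the packets that follow it in the two runs, choose one whose pair (time, sender) is lexicographically smallest. Its time lies in $(s,t]$, so its sender makes the same proposal in the other run. By minimality, this proposal is selected there too. This contradicts the choice of the common part. ∎

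Taking $s<0$ shows that the transcript and the estimate depend causally on the signals.

For the rest of this section, fix a scheme with accuracy $\gamma$, where $L\gamma<1$, and the initial state from Definition 4. Set $w=0$. Rescaling $x$ preserves $L$, so we may take $\bar v=1$. We call $v$ *admissible* if $\|v\|_\infty\le1$. Choose $\gamma_1$ and $\Gamma$ and define $T$ by
$$\gamma<\gamma_1<\Gamma,\qquad L\Gamma<1,\qquad T:=\frac{\Gamma}{1-L\Gamma}.\tag{6}$$

**Proposition 6.** *There are a time $t_0$ and an admissible disturbance on $[0,t_0]$ such that each of its admissible extensions gives $|e(t)|\le\gamma_1$ for all $t\ge t_0$.*

*Proof.* Otherwise, every admissible disturbance on a bounded interval $[0,s]$ has an admissible extension with $|e(t)|>\gamma_1$ for some $t\ge s$. Cut this extension at $t+1$ and repeat. By causality, the resulting disturbance gives $\limsup_{t\to\infty}|e(t)|\ge\gamma_1>\gamma$, a contradiction. ∎

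All disturbances used in the lower bounds extend the one in Proposition 6.

The next result removes $f$ from the problem. A *path* is a 1-Lipschitz map $\xi:[0,\infty)\to\mathbb R^n$ with $\xi(0)=0$. Path time $\tau$ corresponds to real time $t_0+T\tau$.

**Proposition 7.** *One can assign an admissible disturbance to every path so that the following hold, where $\mathcal T_\tau$ is the resulting transcript up to path time $\tau$.*

**(P1)** *There is a function $b$, the same for all paths, with $|\xi(\tau)-b(\tau,\mathcal T_\tau)|\le1$ for all $\tau\ge0$.*

**(P2)** *All paths give the same $\mathcal T_0$. Let $\xi,\xi'$ give the same $\mathcal T_\sigma$, and let $\tau>\sigma$. If $c_i^\top\xi=c_i^\top\xi'$ on $[0,\tau]$ for every node $i$ that transmits during $(\sigma,\tau]$ in either run, then they give the same $\mathcal T_\tau$.*

*Proof.* Let $s_j:=t_0+j(\Gamma-\gamma_1)$. On successive intervals $[s_j,s_{j+1})$, define
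$$\hat x(t):=\Phi_{t-s_j}(\chi(s_j)),\qquad \dot\psi=f(\hat x),\qquad x(t):=\psi(t)+\Gamma\,\xi\Big(\frac{t-t_0}{T}\Big),$$
where $\psi$ is continuous and $\psi(t_0)=x(t_0)$. This trajectory corresponds to the disturbance
$$v=f(\hat x)-f(x)+(\Gamma/T)\dot\xi .$$

Suppose $v$ is admissible up to $s_j$. Then $|e(s_j)|\le\gamma_1$ by Proposition 6. On $[s_j,s_{j+1})$, the difference $x-\hat x$ changes at speed at most $\Gamma/T\le1$, so $|x-\hat x|\le\Gamma$. Hence $|v|\le L\Gamma+\Gamma/T=1$ there, and $v$ is admissible by induction.

The restriction of $\psi$ to $[t_0,s_{j+1}]$ is determined by the transcript up to $s_j$. Therefore (P1) holds with $b:=(\chi-\psi)/\Gamma$.

For (P2), suppose the transcripts agree up to some time in $[s_j,s_{j+1})$ that is at least $t_0+T\sigma$. Then the two functions $\psi$ agree up to $s_{j+1}$. The nodes in question thus measure the same signals up to $\min\{s_{j+1},t_0+T\tau\}$, and Proposition 5 extends the agreement to that time. Induction on $j$ completes the proof. ∎

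By (P2), $\mathcal T_\tau$ depends only on the path up to $\tau$, so paths can be built piece by piece.

## VI. Design and analysis

Let $\phi(s):=\int_0^s\exp(Lu)\,du$. If $\chi$ follows $\dot\chi=f(\chi)$ on $[t,t+s]$, Grönwall's inequality gives
$$|e(t+s)|\le\exp(Ls)|e(t)|+\phi(s)\|v\|_\infty.\tag{7}$$
Moreover, for $a\in[0,1)$,
$$a\gamma\exp(Ls)+\phi(s)\le\gamma\qquad\text{if}\quad 0\le s\le\frac{(1-a)\gamma}{1+L\gamma}.\tag{8}$$
Indeed, the left-hand side solves $\dot r=Lr+1$ with $r(0)=a\gamma$, and its speed is at most $1+L\gamma$ while $r\le\gamma$.

We first treat nodes without receivers.

**Theorem 8.** *Suppose Assumption 1 holds and $L\gamma<1$. Then*
$$(1-L\gamma)\frac n\gamma\le R_{\rm TX}(\gamma)\le(1+L\gamma)\frac n\gamma .$$
*The upper bound is attained by a periodic scheme that is ISS with gain $\gamma$. In particular, $R_{\rm TX}(\gamma)=n/\gamma$ if $f=0$.*

*Proof.* *a) Upper bound.* Choose $n$ independent vectors $c_i$ as the rows of a matrix $C_0$. Let these nodes transmit at the positive multiples of $\gamma/(1+L\gamma)$. At those times, reset $\chi$ to $C_0^{-1}$ times the vector of received values. In between, let $\dot\chi=f(\chi)$. After a reset, $|e|\le\|C_0^{-1}\|\,\|w\|_\infty$. Now (7), and (8) with $a=0$, give (2).

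*b) A family of disturbances.* Take a transmit-only scheme with accuracy $\gamma$, and use the notation of Section V. Suppose an admissible disturbance is fixed up to a time $s\ge t_0$. We will extend it so that $n$ different nodes transmit during $(s,s+T]$.

For $\zeta\in\Gamma\mathbb B$, consider
$$x(t)=\Phi_{t-s}(x(s))+\frac{t-s}{T}\,\zeta,\qquad t\in[s,s+T].$$
The corresponding disturbance satisfies $|v|\le\Gamma/T+L\Gamma=1$. The signal of node $i$ depends on $\zeta$ only through $c_i^\top\zeta$. Since the scheme is transmit-only, there is a set $E_i\subset[-\Gamma,\Gamma]$ such that node $i$ transmits during $(s,s+T]$ exactly when $c_i^\top\zeta\in E_i$.

*c) A polytope that the observer cannot resolve.* If $0\in\overline E_i$, put $I_i:=\{0\}$. Otherwise, let $I_i$ be the component of $\mathbb R\setminus\overline E_i$ that contains $0$. In both cases, the finite endpoints of $I_i$ belong to $\overline E_i$. Define
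$$P:=\{\zeta\in\Gamma\mathbb B:\ c_i^\top\zeta\in I_i\ \text{ for all } i\in\mathcal N\}.$$

A node that transmits for some $\zeta\in P$ has $I_i=\{0\}$, so it measures the same signal for all $\zeta\in P$. By Proposition 5, all $\zeta\in P$ give the same $\chi(s+T)$. By Proposition 6, $P\subset b_0+\gamma_1\mathbb B$, where $b_0:=\chi(s+T)-\Phi_T(x(s))$.

The closure $\overline P$ lies in the same ball. It is obtained by replacing each $I_i$ by $\overline I_i$, because multiplying a point of that larger set by any factor in $[0,1)$ gives a point of $P$.

*d) A vertex at which $n$ nodes transmit.* The set $\overline P$ is compact and convex and contains $0$. Hence it has an extreme point $\zeta^*$ with $b_0^\top\zeta^*\le0$. This point satisfies
$$|\zeta^*|\le|\zeta^*-b_0|\le\gamma_1<\Gamma .$$
Consider the nodes for which $c_i^\top\zeta^*$ is an endpoint of $I_i$. Their vectors $c_i$ span $\mathbb R^n$, since otherwise $\overline P$ would contain a segment centered at $\zeta^*$.

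Choose $n$ of these nodes with independent $c_i$. Each has $c_i^\top\zeta^*\in\overline E_i$. By independence, an arbitrarily small perturbation $\zeta\in\Gamma\mathbb B$ of $\zeta^*$ satisfies $c_i^\top\zeta\in E_i$ for all $n$ of them. These nodes all transmit.

Repeating the construction on consecutive intervals shows that the rate is at least $n/T$. Letting $\Gamma\downarrow\gamma$ proves the claim. ∎

**Remark 2.** The stability estimate in the main theorem of [1] also covers the solutions in which node $i$ transmits with period $\tau^i_{\rm MIET}$. Whenever that estimate, applied to (1), yields accuracy $\gamma<1/L$, Theorem 8 therefore gives
$$\sum_{i\in\mathcal N}\frac1{\tau^i_{\rm MIET}}\ge(1-L\gamma)\frac n\gamma .$$
This holds for every choice of observer, holding function and Lyapunov function. A lower guaranteed rate requires an analysis that excludes those periodic solutions.

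We now turn to nodes with receivers. Define
$$\rho:=(n/N)^{1/n}.$$

**Theorem 9.** *Suppose Assumption 1 holds and $\gamma>0$.*

*(a) For every*
$$R>\frac{1+L\gamma}{\gamma\,\big(1-\sqrt{1-\kappa^2}\big)},\tag{9}$$
*the parameters in Section IV can be chosen so that the scheme is ISS with gain $\gamma$ and consecutive packets in the network are at least $1/R$ apart.*

*(b) For every $\varepsilon>0$ there is $K$, depending only on $\varepsilon$, with the following property. If $N\ge Kn$ and the $c_i$ are independent and uniform on the unit sphere, then, with probability at least $1-2^{-n}$, part (a) applies with*
$$R=(1+\varepsilon)\,\frac{1+L\gamma}{\gamma(1-\rho)} .$$

*Proof.* *(a)* Put $a:=\sqrt{1-\vartheta^2\kappa^2}\in(0,1)$ and choose $h+\delta=(1-a)\gamma/(1+L\gamma)$. For $\vartheta$ close to $1$ and $\delta$ small, we have $h-\delta\ge1/R$.

Write $\bar w:=\|w\|_\infty$ and $e_k:=e(t_k)$. Let $i$ be the sender in period $k$. If there is none, all residuals vanish and we take any $i$. Since $q_j=c_j^\top e_k-w_j(t_k)$ for every $j$, (4) gives $|c_i^\top e_k|\ge\vartheta\kappa|e_k|-2\bar w$. It follows that
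$$(c_i^\top e_k)^2\ge\vartheta^2\kappa^2|e_k|^2-4\bar w|e_k| ,$$
where the right-hand side is nonpositive if $\vartheta\kappa|e_k|<2\bar w$. The corrected error $e_k^+:=e_k-q_ic_i$ thus satisfies
$$|e_k^+|^2=|e_k|^2-(c_i^\top e_k)^2+w_i(t_k)^2\le\big(a|e_k|+2\bar w/a\big)^2 .$$

Let $\alpha:=a\exp(L(h+\delta))$. By (8), $\alpha<1$ and $\phi(h+\delta)\le(1-\alpha)\gamma$. For $t\in[t_k+\delta,t_{k+1}+\delta)$, (5) gives $\chi(t)=\Phi_{t-t_k}(\chi(t_k)-q_ic_i)$. Hence, by (7),
$$|e(t)|\le\alpha|e_k|+(1-\alpha)\gamma\|v\|_\infty+2\alpha\bar w/a^2 .$$
This interval contains $t_{k+1}$, so induction on $k$ yields
$$|e(t)|\le\alpha^{k+1}|e(0)|+\gamma\|v\|_\infty+\frac{2\alpha}{a^2(1-\alpha)}\,\bar w .$$
Together with (7) on $[0,\delta)$, this proves (2).

*(b)* If $n=1$, then $\kappa=1$ and the claim is immediate. Let $n\ge2$, fix $\theta\in(0,1/2)$, and define $\eta\in(0,1)$ by $1-\eta^2=\rho^{2(1-\theta)}$. The function $n\mapsto n(1-\exp(-c/n))$ is increasing for fixed $c>0$. Therefore
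$$n\eta^2\ge2\big(1-(n/N)^{1-\theta}\big)\ge1$$
when $K$ is large.

A coordinate of a uniform unit vector has density $a_n(1-u^2)^{(n-3)/2}$. Here $a_2=1/\pi$, and log-convexity of the Gamma function gives $a_n^2\ge(n-2)/(2\pi)$. Thus $a_n\ge\sqrt n/5$ for all $n\ge2$. Integrating over $[(1-\theta)\eta,\eta]$ shows that every cap $\{c:c^\top u\ge(1-\theta)\eta\}$ with $|u|=1$ has measure greater than
$$\frac{\sqrt n}{5}\,\theta\eta\,(1-\eta^2)^{n/2}\ \ge\ \frac\theta5\Big(\frac nN\Big)^{1-\theta}=:p .$$

The hypothesis of Proposition 2 reads $(N/n)^\theta\ge(80/\theta)\log_2(13/p)$, which holds for $K$ large in terms of $\theta$. So $\kappa\ge(1-\theta)\eta$ with the stated probability. In that event,
$$1-\sqrt{1-\kappa^2}\ \ge\ \frac{(1-\theta)^2\eta^2}{1+\sqrt{1-\eta^2}+\sqrt{2\theta}}\ \ge\ \frac{(1-\theta)^2}{1+\sqrt{2\theta}}\,(1-\rho^{1-\theta})\ \ge\ \frac{(1-\theta)^3}{1+\sqrt{2\theta}}\,(1-\rho).$$
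It remains to choose $\theta$ small in terms of $\varepsilon$. ∎

A logarithmic speed-up of the greedy Kaczmarz method on random systems is a known effect, see [16]. Our main result is that no scheme in the sense of Definition 3 does asymptotically better than Theorem 9(b), apart from the factors $1\pm L\gamma$. Its proof is in the appendix.

**Theorem 10.** *Suppose Assumption 1 holds and $L\gamma<1$. Then $R_{\rm RX}(\gamma)\ge(1-L\gamma)/\gamma$. Moreover, for every $\varepsilon>0$ there is $K$, depending only on $\varepsilon$, such that $N\ge Kn$ implies*
$$R_{\rm RX}(\gamma)\ge(1-\varepsilon)\,\frac{1-L\gamma}{\gamma(1-\rho)} .$$

For $f=0$, the formula has a simple reading. The radius of the observer's uncertainty grows at unit speed. On average, one packet can shrink it by at most the factor $\rho$. Regrowing from $\rho\gamma$ to $\gamma$ takes time $\gamma(1-\rho)$.

**Corollary 11.** *Consider plants satisfying Assumption 1 with $N/n\to\infty$ and $L\gamma\to0$. Then*
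$$\sup_{c_1,\dots,c_N}\frac{R_{\rm TX}(\gamma)}{R_{\rm RX}(\gamma)}=(1+o(1))\,n\Big(1-(n/N)^{1/n}\Big).$$
*The quantity $n(1-(n/N)^{1/n})$ is at most $\ln(N/n)$. It is asymptotic to $\ln(N/n)$ if $\ln(N/n)=o(n)$, and to $n$ if $\ln(N/n)/n\to\infty$.*

*Proof.* Combine Theorems 8, 9(b) and 10, and write $\rho=\exp(-\ln(N/n)/n)$. ∎

**Remark 3.** Theorem 10 remains true if each node measures up to $d$ linear functionals of $x$, with $K$ depending also on $d$. The only change is that the subspace $V$ in the appendix has dimension $n-dm$. For fixed $d$, these extra outputs thus do not lower the asymptotic optimum. The saving comes from the identity of the sender.

**Remark 4.** The condition $L\gamma<1$ cannot be relaxed for the whole class of plants. If $f(x)=-Lx$ with $L>0$, the observer $\dot\chi=-L\chi$ has accuracy $1/L$ and needs no packets.

## VII. Numerical case study

Consider the pendulum $f(x)=(x_2,-\sin x_1)$, for which $L=1$, and let $\gamma=0.1$. Take
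$$c_i=\big(\cos(\pi i/N),\ \sin(\pi i/N)\big),$$
so that $\kappa=\cos(\pi/(2N))$. The right-hand side of (9) is then $11/(1-\sin(\pi/(2N)))$. The theorems give the following worst-case rates, in packets per unit time.

| $N$ | Necessary without receivers | Sufficient with receivers | Necessary with receivers |
|---|---|---|---|
| 4 | 18 | 17.9 | 9 |
| 6 | 18 | 14.9 | 9 |
| 12 | 18 | 12.7 | 9 |

Periodic sampling achieves the rate 22. Four nodes with receivers already need fewer packets than any number of scalar linear nodes without them.

## VIII. Conclusions

We determined how far the guaranteed packet rate of multi-sensor event-triggered estimation can be lowered for Lipschitz plants with a disturbance on every state and scalar linear outputs, when $L\gamma<1$. Up to factors $1\pm L\gamma$, nodes without receivers cannot improve on periodic sampling. Nodes with receivers can, and for the best sensor directions the saving is asymptotic to $n(1-(n/N)^{1/n})$ as $N/n\to\infty$.

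These results concern deterministic schemes in the worst case, and they count neither the energy spent listening nor the size of the noise gain. The exact rate with receivers for bounded $N/n$ remains open, as do the cases of nonlinear outputs and of disturbances confined to a subspace.

## Appendix

*Proof of Theorem 10.* The disturbance will hide a vector $\zeta\in\mathbb B$ in the state and magnify it repeatedly, forcing a packet with each magnification. Sufficient magnification obliges the observer to locate $\zeta$ precisely, which a few senders cannot achieve. The count over sets of senders follows the idea of sample compression [17] and of covering bounds for sparse approximation [18].

Fix a scheme with accuracy $\gamma$ and work with the paths of Proposition 7. Let $\varepsilon\le1/6$ be the reciprocal of an integer. We prove the following for $K$ large in terms of $\varepsilon$ and $N\ge Kn$.

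**Claim.** *Every path on an interval $[0,\sigma]$ can be continued over a window $(\sigma,\sigma+H]$, with $H\ge1$, that contains at least $H/\big((1+11\varepsilon)(1-\rho)\big)$ packets.*

Concatenating such windows shows that the rate is at least $1/\big(T(1+11\varepsilon)(1-\rho)\big)$. Letting $\Gamma\downarrow\gamma$ in (6) and renaming $\varepsilon$ then gives the second assertion of the theorem.

*a) One packet per unit time.* Continue the path at unit speed for time $1+\varepsilon$, in either of two opposite directions. If neither continuation caused a packet, (P1) would place both endpoints in one unit ball. This is impossible, since they are $2+2\varepsilon$ apart.

The rate is therefore at least $1/(T(1+\varepsilon))$, for all $n$ and $N$. This proves the first assertion of the theorem. It also proves the claim when $\rho\le\varepsilon$, because then $(1+11\varepsilon)(1-\rho)\ge1+\varepsilon$.

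From now on, let $\rho>\varepsilon$ and put $\ell:=\ln(N/n)$. Then
$$\ln K\le\ell=n\ln(1/\rho)<n\ln(1/\varepsilon),$$
so both $\ell$ and $n$ tend to infinity with $K$. In particular, we may assume $n>J:=2/\varepsilon$.

*b) A move that forces a packet.* Suppose the path is defined up to time $\tau$, with transcript $\mathcal T$. Let
$$b_j:=b(\tau+j\varepsilon,\mathcal T),\qquad j=0,\dots,J.$$
These are the estimates that the observer will use if it hears nothing more. Their affine hull $\mathcal U$ has dimension at most $J<n$. Choose a unit vector $\nu$ normal to $\mathcal U$, and an $\varepsilon^2$-net $Z_0$ of $\mathcal U\cap(b_0+\mathbb B)$ with at most $(3/\varepsilon^2)^J$ points.

The *menu* at $(\tau,\mathcal T)$ consists of the triples $(z,r,s)$ such that

- $z\in Z_0\cup(Z_0+2\varepsilon\nu)$;
- $r\in(0,2]$ is a multiple of $\varepsilon^2$;
- $s\in(0,2]$ is a multiple of $\varepsilon$.

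We fix these choices, and a numbering of the menu, as functions of $(\tau,\mathcal T)$ alone. The menu has at most $M$ entries, where $M$ depends only on $\varepsilon$. An entry defines the *move*
$$\xi(\tau+u)=z+(1+u/r)\big(\xi(\tau)-z\big),\qquad 0\le u\le s,\tag{10}$$
which is a dilation with *factor* $\lambda:=1+s/r\ge1+\varepsilon/2$.

We show that some entry gives a move with speed at most $1$ that causes a packet in $(\tau,\tau+s]$ and satisfies
$$s\le(1+6\varepsilon)(1-1/\lambda).\tag{11}$$

By (P1), $|\xi(\tau)-b_0|\le1$. If $\operatorname{dist}(\xi(\tau),\mathcal U)\ge\varepsilon$, put $\mathcal V:=\mathcal U$. Otherwise, put $\mathcal V:=\mathcal U+2\varepsilon\nu$. In both cases,
$$g:=\operatorname{dist}(\xi(\tau),\mathcal V)\in[\varepsilon,1].$$
The projection of $\xi(\tau)$ onto $\mathcal U$ lies in $b_0+\mathbb B$. Hence the menu offers a point $z\in\mathcal V$ within $\varepsilon^2$ of the projection of $\xi(\tau)$ onto $\mathcal V$.

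Choose $r\in[g+\varepsilon^2,g+2\varepsilon^2]$. Then $|\xi(\tau)-z|\le r$, so the speed in (10) is at most $1$. Also, $g/r\ge1/(1+2\varepsilon)$.

Let $s$ be the least positive multiple of $\varepsilon$ with $r+s>(1+2\varepsilon)^2$. Since $r<(1+2\varepsilon)^2$, we have
$$r+s\le(1+2\varepsilon)^2+\varepsilon\le1+6\varepsilon\le2 .$$
Thus $(z,r,s)$ is in the menu, and (11) follows from $1-1/\lambda=s/(r+s)$.

Because $z\in\mathcal V$, the move multiplies the distance to $\mathcal V$ by $\lambda$. Therefore
$$\operatorname{dist}(\xi(\tau+s),\mathcal V)=\frac gr\,(r+s)>1+2\varepsilon ,$$
and so $\operatorname{dist}(\xi(\tau+s),\mathcal U)>1$. If no packet were sent, (P1) would place $\xi(\tau+s)$ within distance $1$ of $b_{s/\varepsilon}\in\mathcal U$. Hence a packet is sent.

In what follows, every move uses an entry with these properties.

*c) The candidate windows.* Define
$$m:=\Big\lceil\frac{n}{\varepsilon^2\ell}\Big\rceil,\qquad D:=\frac{m\ell}{n}=m\ln\frac1\rho,\qquad \Lambda:=\exp\big((1+\varepsilon)D\big)=\rho^{-(1+\varepsilon)m}.$$
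Then
$$\varepsilon^{-2}\le D\le\varepsilon^{-2}+\ln(1/\varepsilon),\qquad \frac mn\le\frac1{\varepsilon^2\ell}+\frac1n\to0\quad\text{as }K\to\infty.\tag{12}$$

For each $\zeta\in\mathbb B$, build a window as follows. First set $\xi(\sigma+u)=\xi(\sigma)+u\zeta$ for $0\le u\le1$. Then perform moves as long as both of the following hold:

- the window so far contains fewer than $m$ packets;
- the product of the factors used so far is less than $\Lambda$.

Each factor is at least $1+\varepsilon/2$, and $\Lambda$ is bounded in terms of $\varepsilon$ by (12). So the number of moves is at most some $\bar k$ that depends only on $\varepsilon$.

*d) Some window contains at least $m$ packets.* Suppose not. Then, for every $\zeta$, the final product of the factors is at least $\Lambda$. Give $\zeta$ a *label* consisting of the sequence of menu numbers that it used and a set $S$ of exactly $m$ nodes containing all senders in its window. There are at most $(M+1)^{\bar k}\binom Nm$ labels.

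Let $\zeta,\zeta'$ have the same label, and suppose that $c_i^\top(\zeta-\zeta')=0$ for all $i\in S$. We show that
$$|\zeta-\zeta'|\le2/\Lambda.\tag{13}$$

During the first unit of time, the two paths differ by a scalar multiple of $\zeta-\zeta'$. By (P2), their transcripts agree at the end of that time.

Now suppose that a move starts at the same time and with the same transcript in both runs, and that the paths have so far differed by scalar multiples of $\zeta-\zeta'$. The two menus coincide, so the common menu number selects the same $(z,r,s)$. By (10), the difference of the paths remains a scalar multiple of $\zeta-\zeta'$, and it is multiplied by $\lambda$ over the move. By (P2), the transcripts agree at the end of the move.

By induction, the windows end at the same time with the same transcript, and the endpoints are at least $\Lambda|\zeta-\zeta'|$ apart. Property (P1) now gives (13).

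Let $A\subset\mathbb B$ be the set of all $\zeta$ with a given label. Choose a subspace $V$ of dimension $n-m$ orthogonal to all $c_i$ with $i\in S$. Let $Y\subset V\cap\mathbb B$ be a maximal set with mutual distances greater than $2/\Lambda$. The closed balls of radius $2/\Lambda$ around its points cover $V\cap\mathbb B$, so
$$\#Y\ge(\Lambda/2)^{n-m}.$$
By (13), the translates $A+y$, $y\in Y$, are pairwise disjoint. They lie in $2\mathbb B$. With $\mu$ from Proposition 1, it follows that
$$\mu(A)\le2^n(2/\Lambda)^{n-m}\mu(\mathbb B).$$

Summing over the labels gives
$$\Lambda^{n-m}\le4^n(M+1)^{\bar k}\binom Nm .$$
We have $\ln\binom Nm\le m\big(1+\ln(N/m)\big)=nD+m\big(1+\ln(n/m)\big)$. Taking logarithms and dividing by $n$, we obtain
$$\Big(1-\frac mn\Big)(1+\varepsilon)D\le D+\ln4+\frac{\bar k\ln(M+1)}{n}+\frac mn\Big(1+\ln\frac nm\Big).$$
By (12), this implies $\varepsilon D\le\ln4+o(1)$ as $K\to\infty$, where the error term is bounded in terms of $\varepsilon$ and $K$ alone. But $\varepsilon D\ge1/\varepsilon\ge6$. For large $K$, this is a contradiction.

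*e) That window is short.* Take a window with at least $m$ packets. The initial segment lasts $1$, and the last move, if there is one, lasts at most $2$.

Each of the other moves caused a packet, and fewer than $m$ packets had been sent before the last move. So there are fewer than $m$ other moves. The product of their factors is less than $\Lambda$. Pad this list with ones to obtain $m$ factors $\lambda_1,\dots,\lambda_m$. The inequality of arithmetic and geometric means, followed by Bernoulli's inequality, gives
$$\sum_{j=1}^m\Big(1-\frac1{\lambda_j}\Big)\le m\big(1-\Lambda^{-1/m}\big)=m\big(1-\rho^{1+\varepsilon}\big)\le(1+\varepsilon)\,m(1-\rho).$$
By (11), the length of the window satisfies
$$H\le3+(1+6\varepsilon)(1+\varepsilon)\,m(1-\rho).$$

Finally, $1-\rho\ge\rho\ln(1/\rho)$ and $\rho>\varepsilon$ imply $m(1-\rho)\ge\varepsilon D\ge1/\varepsilon$. Hence $3\le3\varepsilon\,m(1-\rho)$, and
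$$H\le(1+10\varepsilon+6\varepsilon^2)\,m(1-\rho)\le(1+11\varepsilon)\,m(1-\rho).$$
This proves the claim and the theorem. ∎
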